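# When Overcomplete Simplicial Embeddings Isolate a Categorical Attribute: A Sharp Criterion for Affine Projectors with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplicial embedding (SEM) represents an input by $L$ probability vectors of length $V$. Its features have been observed to follow semantic categories, although no term of the loss asks for this. We prove that weight decay can cause such alignment. Our model has a finite input space, an unconstrained encoder and an affine projector with weight decay, and we study near-global minimizers as $L\to\infty$. Inputs are all pairs of a $q$-valued attribute and a background. We assume that the loss fixes the distances between projector outputs, and that a change of attribute adds a constant to the squared distance. The unnormalized population InfoNCE loss has this property when a uniform attribute is resampled independently of the background. For $V=q$, an explicit positive fraction of the simplices converges to one-hot encodings of the attribute, whatever the geometry of the background. For every $V\ne q$ there is an instance in which only a vanishing fraction is close to any function of the attribute alone. If the data consist only of attributes with between $3$ and $V$ values, all of them are recovered.

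## 1 Introduction

Contrastive losses are unchanged by rotations of the representation, so they give no meaning to individual features. Lavoie et al. (2023) inserted $L$ softmax blocks of size $V$ between the encoder and the projector of a self-supervised network. With large $L$, they found that the blocks could be rounded to one-hot vectors at little cost, and that individual features predicted semantically related classes. Their theorem bounds the error of a downstream classifier on a fixed representation. It leaves open why pre-training would produce discrete and meaningful features.

We study this question at near-global minimizers, with an unconstrained encoder and an affine projector under weight decay. The loss sees only the projector's output, and many entangled codes give the same output. Weight decay chooses among them. It might be expected to prefer entanglement: one simplex serving two orthogonal purposes has weight norm $\sqrt{\alpha^2+\beta^2}$, whereas two separate simplices have total norm $\alpha+\beta$.

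Our main result concerns one categorical attribute in otherwise arbitrary finite data. We assume that every value of the attribute occurs with every background, and that the loss places these values on a regular simplex orthogonal to the background. If the attribute has $V$ values, then as $L\to\infty$ a fixed positive fraction of the simplices converges to its one-hot encodings. The background needs no latent model, and the network is not told how many attributes exist.

The condition on $V$ is sharp. For every other cardinality we construct a background in which a weak attribute is stored more cheaply in the spare capacity of other simplices. This obstruction disappears when the data consist entirely of attributes with between $3$ and $V$ values.

These results also give a separation in downstream learning. With $k$ equally strong $V$-valued attributes and $V$ fixed, each can be learned from $O(\log k)$ labels using the code. An affine probe trained only on labelled, randomly rotated dense embeddings needs $\Omega(k)$ labels on average.

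## 2 Related work

Zimmermann et al. (2021) show that InfoNCE recovers spherical latent variables up to an orthogonal map. They remove that ambiguity in other latent models by using a suitable non-Euclidean similarity. Wang et al. (2024) obtain unique non-negative contrastive features under a latent class model in which each class has a sample of its own. Closest in architecture, Gutheil et al. (2026) prove that winner-take-all blocks recover categorical factors in multi-task learning. They assume a full-rank task matrix and a bottleneck with the same structure as the latent variables. Theorem 1 below uses no task labels, derives discreteness from a soft overcomplete code, and models only the attribute being recovered.

Whittington et al. (2023) and Dorrell et al. (2025, 2026) show that non-negativity with weight and activity penalties can separate sources. For affine autoencoders, the latter papers give necessary and sufficient conditions. The idea that product support can replace independence in such results comes from their work. Our encoder is an arbitrary function, and Theorem 2 shows that product support alone is insufficient for SEM. Hsu et al. (2023) report empirically that quantization with strong weight decay disentangles. Barin-Pacela et al. (2023) identify quantized factors from discontinuities of the density.

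Treating features as free variables is standard in the study of neural collapse (Graf et al., 2021). Our passage to a convex problem follows the theory of wide networks (Bengio et al., 2005; Bach, 2017), and its dual norm is a kernel clustering objective (Khot and Naor, 2009). We also use the permutation variance calculation of Hoeffding (1951) and the spectral analysis of graph products of Alon et al. (2004). The main new steps are the product certificate of Lemma 5, its equality case in Lemma 6, and the construction for Theorem 2.

## 3 Simplicial embeddings with weight decay

Let $\mathcal X$ be a finite input space and let $V\ge2$. Write $\Delta_V$ for the probability vectors in $\mathbb R^V$, with vertices $e_1,\dots,e_V$. We call a map $h:\mathcal X\to\Delta_V$ a *simplex*. A *code* of size $L$ consists of simplices $h_i$, matrices $W_i\in\mathbb R^{V\times r}$ and a bias $b\in\mathbb R^r$. Its output and training objective are

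$$
F(x)=b+\sum_{i=1}^L W_i^\top h_i(x),\qquad J_L=\mathcal L(F)+\lambda\sum_{i=1}^L\|W_i\|^2 .
$$

Here $\mathcal L$ is the pre-training loss, $\lambda>0$ is fixed, and unmarked norms are Euclidean or Frobenius.

A *trained sequence* has one code for each $L$, with $J_L\le\inf J_L+o(1/L)$. Softmax outputs with free logits are dense among simplices. For continuous $\mathcal L$, trained sequences can therefore be realized at any temperature.

### 3.1 The inductive bias of a large code

Define the *cost* of a map $f$ from $\mathcal X$ to a Euclidean space by

$$
C(f)=\inf\Big\{\sum_i\|W_i\|\ :\ f=b+\sum_iW_i^\top h_i\Big\},
$$

where codes of every size are allowed. The cost depends only on $V$ and on the pairwise distances of $f$.

By splitting simplices into copies, a large code can produce $f$ with penalty about $\lambda C(f)^2/L$. Training with large $L$ thus minimizes the loss first, and then selects a cheapest representation of the result. Lemma 2 makes this precise.

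### 3.2 Recovery of an attribute from an arbitrary background

**Notation.** The distance between two simplices is $\max_x\|h(x)-h'(x)\|_\infty$. A set $H$ of simplices has *share* $\theta$ in a trained sequence if, for every sufficiently small $\varepsilon>0$, the fraction of the $h_i$ within $\varepsilon$ of $H$ tends to $\theta$. An *encoding* of a variable $y\in[q]$ is a simplex $e_{\sigma(y)}$ with $\sigma:[q]\to[V]$ injective. In $\mathbb R^d$ we put $u_j=e_j-\mathbf 1/d$, with $d$ clear from context.

**Assumptions.** We make one assumption on the loss and one on the geometry it selects.

- **(A1)** The loss is bounded below, and there is a map $f$ such that $\mathcal L(F_n)\to\inf\mathcal L$ implies $\|F_n(x)-F_n(x')\|\to\|f(x)-f(x')\|$ for all $x,x'$.
- **(A2)** We have $\mathcal X=[q]\times\mathcal S$ with $q\ge2$, and up to isometry $f(y,s)=(a\,u_y,\ g(s))$ for some $a>0$ and some map $g$.

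We call $y$ the attribute and $g$ the background. Assumption (A2) says that squared distances equal $2a^2\mathbf 1[y\ne y']+\|g(s)-g(s')\|^2$. It places no restriction on $g$.

For example, let positive pairs have a symmetric, strictly positive law $P$ on $\mathcal X^2$, with marginal $\nu$. The unnormalized InfoNCE loss with infinitely many negatives is

$$
\mathcal L(F)=-\mathbb E_{P}\langle F(x),F(x')\rangle+\mathbb E_{x\sim\nu}\log\mathbb E_{x'\sim\nu}\,e^{\langle F(x),F(x')\rangle}.
$$

**Proposition 1.** *If $r\ge|\mathcal X|$, this loss satisfies (A1). On $\mathcal X=[q]\times\mathcal S$ it satisfies (A2) in either of the following cases.*

1. *$P=P_1\otimes P_2$, where $P_1(y,y')\propto\exp(a^2\mathbf 1[y=y'])$ and $P_2$ is any symmetric, strictly positive law on $\mathcal S^2$.*
2. *$P(x,x')=w(x)w(x')\exp\big(a^2\mathbf 1[y=y']+\langle g(s),g(s')\rangle\big)$ for some positive function $w$.*

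In the first case the attribute is occasionally resampled, and the background follows its own arbitrary augmentation. The second case allows the attribute to be imbalanced and correlated with the background. The proposition is proved in Appendix D, and the main theorem in Appendix A.

**Theorem 1.** *Assume (A1), (A2) and $V=q$. Then $C(f)=a\sqrt{V-1}+C(g)$, and every trained sequence has the following properties.*

1. *The encodings of $y$ have share*
$$\theta=\frac{a\sqrt{V-1}}{a\sqrt{V-1}+C(g)}>0 .$$
2. *If the points $g(s)$, $s\in\mathcal S$, are affinely independent, then the one-hot functions of $s$ alone have share $1-\theta$.*

The first statement holds uniformly over inputs, however rare they are and however weak the attribute is. If several $V$-valued attributes satisfy (A2), it applies to each with the others included in the background. The second statement says that when the background has full affine rank, almost the whole code becomes discrete and splits into two modules.

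The limit in $L$ serves to convert weight decay into the cost $C$. Codes with $F=f$ and $\sum_i\|W_i\|=C(f)$ exist for every $L\ge r|\mathcal X|$. For those codes, all three of our theorems hold exactly, with $\varepsilon=0$ and with simplices counted in proportion to $\|W_i\|$.

## 4 Analysis of the simplex size and of downstream classification

### 4.1 The role of $V$

**No other simplex size works for every background.** The next theorem is proved in Appendix B.

**Theorem 2.** *Let $q,V\ge2$ with $q\neq V$. There are a finite background $g$ and $a_0>0$ with the following property. If (A1) and (A2) hold with this $g$ and $0<a<a_0$, then in every trained sequence the simplices that depend only on $y$ have share $0$.*

Proposition 1 realizes these instances with InfoNCE, and even with $y$ independent of $s$. The conclusion covers soft and coarsened functions of $y$ as well as encodings. Together, Theorems 1 and 2 show that an attribute receives a positive share of dedicated simplices for every $g$ and $a$ if and only if $V=q$.

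The background in Theorem 2 has many categorical slots, one of which is ambiguous in each input. The simplices for that slot have spare capacity on that input. When $q\ne V$, the ambiguity can be chosen so that $y$ uses this capacity better than the other slots do.

**For purely categorical data, an upper bound on the cardinalities suffices.** The proof is in Appendix C.

**Theorem 3.** *Let $\mathcal X=\prod_{t=1}^k[q_t]$ with $3\le q_t\le V$. Assume (A1) with $f(z)=(a_1u_{z_1},\dots,a_ku_{z_k})$ and all $a_t>0$. In every trained sequence, the encodings of $z_t$ have share*

$$
\theta_t=\frac{a_t\sqrt{q_t-1}}{\sum_{t'}a_{t'}\sqrt{q_{t'}-1}} .
$$

The shares sum to one, and they do not change once $V\ge\max_t q_t$. Binary attributes are an exception. For $V=4$, one simplex encoding two equally strong bits is as cheap as two separate simplices.

### 4.2 Downstream classification

**Corollary 1.**

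1. *In the setting of Theorem 1, fix $\varepsilon,\delta\in(0,1)$. For large $L$ and any input distribution, $y$ can be learned from the code to error $\varepsilon$, with probability $1-\delta$, using $O\big(\varepsilon^{-1}(V\log V+\log\frac1{\theta\delta})\big)$ labelled examples.*
2. *Let $z$ be uniform on $[V]^k$ and $f(z)=(u_{z_1},\dots,u_{z_k})$, so that each attribute has $\theta=1/k$. Let $R$ be a uniformly random orthogonal matrix. A learner that sees only $n$ independent examples $(Rf(z),z_t)$ and returns an affine predictor of $e_{z_t}$ has expected squared error at least $1-\frac1V-\frac n{kV}$, on average over $t$.*

The best constant predictor has error $1-1/V$, so halving it from the dense embedding takes at least $k(V-1)/2$ labels. The second part adapts the lower bounds of Ng (2004) and Warmuth and Vishwanathan (2005). It does not cover learners that also use unlabelled data.

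## 5 Conclusion

In the model studied here, the simplex constraint and weight decay turn a rotation-invariant loss into a method for recovering discrete attributes. An attribute satisfying (A2) is isolated from every background exactly when its cardinality is $V$.

The results concern near-global minimizers with free logits and an affine projector. They give no rate in $L$ and do not show that gradient descent finds these minimizers. They also do not cover the multilayer projectors and normalized outputs used in the experiments of Lavoie et al.

## A Proof of Theorem 1

For a vector-valued map $m$ on $\mathcal X$ with $\sum_xm(x)=0$, put

$$
M_m(h)=\sum_xh(x)m(x)^\top,\qquad \langle m,f\rangle=\sum_x\langle m(x),f(x)\rangle .
$$

We call $m$ a *certificate* if $\|M_m(h)\|\le1$ for every simplex $h$. A simplex attaining equality is *tight*. A certificate is *optimal* for $f$ if $\langle m,f\rangle=C(f)$.

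The first two lemmas reduce training to the description of tight simplices. They are used for all three theorems.

**Lemma 1.** *For $f:\mathcal X\to\mathbb R^r$, the infimum defining $C(f)$ is attained with at most $N_0=r|\mathcal X|$ simplices. Moreover, $C$ is a norm on maps modulo constants, and $C(f)$ is the maximum of $\langle m,f\rangle$ over certificates.*

*Proof.* Modulo constants, the set $\{W^\top h:\|W\|\le1\}$ is compact, symmetric and spanning, and $C$ is the gauge of its convex hull. Carathéodory's theorem bounds the number of simplices. Since $\langle m,W^\top h\rangle=\langle W,M_m(h)\rangle$, the certificates form the dual unit ball. ∎

We freely pad outputs with zeros and apply isometries to them. This changes neither the simplices nor the norms $\|W_i\|$.

**Lemma 2.** *Assume (A1) with $f$ nonconstant, and let $m$ be optimal for $f$. After isometries of the outputs, every subsequence of a trained sequence has a further subsequence along which the empirical law of $(h_i,\,LW_i/C(f))$ converges weakly. If $(h,U)$ has the limit law $\mu$, then*

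$$
f=\mathrm{const}+C(f)\,\mathbb E_\mu[U^\top h],\tag{1}
$$

*and almost surely $h$ is tight and $U=M_m(h)$.*

*Proof.* Write $C=C(f)$. If the pairwise distances of a sequence of maps converge to those of $f$, then the maps converge to $f$ after isometries.

Choose $F'_L$ with $\mathcal L(F'_L)\le\inf\mathcal L+L^{-2}$, so that $C(F'_L)\to C$. Take a cheapest code for $F'_L$ with at most $N_0$ simplices. Replace its $i$th simplex by $\lceil(L-N_0)\|W_i\|/C(F'_L)\rceil$ copies that share $W_i$ equally. This uses at most $L$ simplices, and their squared norms sum to at most $C(F'_L)^2/(L-N_0)$.

A trained sequence, with outputs $F_L$, therefore satisfies

$$
\mathcal L(F_L)-\inf\mathcal L+\lambda\sum_i\|W_i\|^2\le\lambda\,\frac{C^2+o(1)}L .
$$

Hence $F_L\to f$ after isometries, and the empirical second moment of $U_i=LW_i/C$ is at most $1+o(1)$. This gives weak subsequential limits and uniform integrability of $U$. Each limit satisfies (1) and $\mathbb E\|U\|^2\le1$.

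Pairing (1) with $m$ gives $\mathbb E\langle U,M_m(h)\rangle=1$. Thus

$$
0\le\mathbb E\|U-M_m(h)\|^2\le\mathbb E\|M_m(h)\|^2-1\le0 ,
$$

which proves the last two claims. ∎

For a finite code with $F=f$ and $\sum_i\|W_i\|=C$, give mass $\|W_i\|/C$ to $(h_i,W_i/\|W_i\|)$. This law satisfies (1) and has $\|U\|=1$, so the same conclusions hold. That justifies the exact statements at the end of Section 3.2.

From now on $q=V$. Put $\Gamma=I-\mathbf 1\mathbf 1^\top/V$. If $T$ is a $V\times V$ matrix whose columns $T_y$ are probability vectors with mean $\bar T$, then

$$
\|T\Gamma\|^2=\sum_y\|T_y\|^2-V\|\bar T\|^2\le V-1,\tag{2}
$$

with equality exactly for permutation matrices.

Suppose that $g$ is nonconstant; the other case is treated at the end. Fix an optimal certificate $m$ for $g$ on $\mathcal S$, and write $M=M_m$. Put $\mathcal S_0=\{s:m(s)\ne0\}$ and $m(E)=\sum_{s\in E}m(s)$.

We identify a labelling $c:\mathcal S_0\to[V]$ with the simplex $e_{c(s)}$. Let $\mathcal O$ be the set of labellings with $\|M(c)\|=1$. It is finite and closed under permutations of the labels. The rows $w_l=m(c^{-1}(l))$ of $M(c)$ sum to zero.

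We next show that each of these labellings supplies a probability measure.

**Lemma 3.** *Every tight simplex for $m$ is one-hot on $\mathcal S_0$, and $\mathcal O$ is nonempty. Each $c\in\mathcal O$ is determined by $M(c)$. The numbers $p_c(s)=\langle w_{c(s)},m(s)\rangle$ form a strictly positive probability vector on $\mathcal S_0$.*

*Proof.* A tight simplex exists, since otherwise a larger multiple of $m$ would be a certificate with value above $C(g)>0$. For $s\in\mathcal S_0$, the function $\|M(h)\|^2$ is strictly convex in $h(s)$. So $h(s)$ is a vertex at every maximizer.

Moving $s$ to a label $l\ne c(s)$ cannot increase $\|M(c)\|^2$. Expanding gives

$$
\langle w_{c(s)}-w_l,\,m(s)\rangle\ge\|m(s)\|^2>0 .
$$

Thus $c(s)$ is the unique maximizer of $\langle w_l,m(s)\rangle$. These inner products sum to zero, so $p_c(s)>0$. Finally, $\sum_sp_c(s)=\sum_l\|w_l\|^2=1$. ∎

Let $h$ be a simplex on $[V]\times\mathcal S$, and put $\bar h(s)=V^{-1}\sum_yh(y,s)$. For a probability vector $p$ on $\mathcal S$, let $B_p(h)$ be the $V\times V$ matrix with columns

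$$
B_p(h)_y=\sum_sp(s)\big(h(y,s)-\bar h(s)\big).
$$

Its row and column sums vanish.

To control this matrix, we substitute a labelling of the background for the attribute. Define $h[c](s)=h(c(s),s)$. This is a simplex on $\mathcal S_0$, so $\|M(h[c])\|\le1$.

**Lemma 4.** *Fix $c\in\mathcal O$ and let $\pi$ be a uniform permutation of $[V]$. Put $B=B_{p_c}(h)$ and $D_\pi=M(h[\pi c])-M(\bar h)$. For all $V\times V$ matrices $A,A'$ with zero row sums,*

$$
\mathbb E\langle D_\pi,AM(\pi c)\rangle=\frac{\langle B,A\rangle}{V-1},\qquad
\mathbb E\langle A'M(\pi c),AM(\pi c)\rangle=\frac{\langle A',A\rangle}{V-1}.\tag{3}
$$

*Consequently,*

$$
\|M(\bar h)\|^2+\frac{\|B\|^2}{V-1}+\mathbb E\|D_\pi-BM(\pi c)\|^2=\mathbb E\|M(h[\pi c])\|^2\le1 .\tag{4}
$$

*Proof.* If two families of vectors $(\alpha_y)$ and $(\beta_y)$ each sum to zero, then

$$
\mathbb E\langle\beta_{\pi(l')},\alpha_{\pi(l)}\rangle=\frac{\mathbf 1[l=l']-1/V}{V-1}\sum_y\langle\beta_y,\alpha_y\rangle .
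$$

Let $\alpha_y$ be the columns of $A$, so that $AM(\pi c)=\sum_l\alpha_{\pi(l)}w_l^\top$. The first expectation in (3) equals

$$
\sum_{s,l}\langle m(s),w_l\rangle\,\frac{\mathbf 1[l=c(s)]-1/V}{V-1}\sum_y\langle h(y,s)-\bar h(s),\alpha_y\rangle .
$$

The terms with $1/V$ vanish because $\sum_lw_l=0$. What remains is $\langle B,A\rangle/(V-1)$, by the definition of $p_c$. The same calculation with $\sum_l\|w_l\|^2=1$ gives the second formula.

By (3), $\mathbb E\|D_\pi-BM(\pi c)\|^2=\mathbb E\|D_\pi\|^2-\|B\|^2/(V-1)$. Since $\mathbb ED_\pi=0$, identity (4) follows. ∎

This identity yields a certificate on the product. Let $p$ be the average of $p_c$ over $c\in\mathcal O$, extended by zero to $\mathcal S$, and define

$$
\tilde m(y,s)=\Big(\frac{p(s)\,u_y}{\sqrt{V-1}},\ \frac{m(s)}V\Big).
$$

**Lemma 5.** *We have $C(f)=a\sqrt{V-1}+C(g)$, and $\tilde m$ is optimal for $f$. If $h$ is tight for $\tilde m$, then for every $c\in\mathcal O$,*

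$$
h[c]\in\mathcal O\quad\text{and}\quad M(h[c])=M(\bar h)+B_p(h)M(c).\tag{5}
$$

*Proof.* The map $\tilde m$ sums to zero, and in block form

$$
M_{\tilde m}(h)=\Big(\frac{B_p(h)}{\sqrt{V-1}},\ M(\bar h)\Big).\tag{6}
$$

Average (4) over $c\in\mathcal O$ and use convexity of the squared norm. This shows that (6) has norm at most one. We also have $\langle\tilde m,f\rangle=a\sqrt{V-1}+C(g)$. A code with this cost is obtained from a cheapest code for $g$ by adding the simplex $e_y$ with weight $(a\Gamma,0)$.

If $h$ is tight, every inequality just used is an equality. Strict convexity gives $B_{p_c}(h)=B_p(h)$ for all $c$. The remainder term in (4) vanishes, and every $h[c]$ is tight for $m$. Lemma 3 now gives (5). ∎

It remains to exclude tight simplices that mix $y$ with $s$. Condition (5) is preserved under composition, which lets us pass to an idempotent element of a finite semigroup.

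**Lemma 6.** *Let $h$ be tight for $\tilde m$. On $[V]\times\mathcal S_0$, either*

- *(I) $h(y,s)=e_{\sigma(y)}$ for a permutation $\sigma$, or*
- *(II) $h(y,s)=e_{c(s)}$ for some $c\in\mathcal O$.*

*Proof.*

**Step 1: the semigroup.** Consider families $\phi=(\phi_s)_{s\in\mathcal S_0}$ of maps $[V]\to[V]$. They act on labellings by $(\phi c)(s)=\phi_s(c(s))$. Call $\phi$ *affine* if there are matrices $N$ and $A$, where $A$ has zero row and column sums, such that

$$
\phi c\in\mathcal O\quad\text{and}\quad M(\phi c)=N+AM(c)\qquad\text{for all }c\in\mathcal O .
$$

Put $h_\phi(y,s)=e_{\phi_s(y)}$ and $T_{jy}=p\{s:\phi_s(y)=j\}$.

For an affine family, averaging over relabellings of $c$ gives $N=M(\bar h_\phi)$. Then $D_\pi=AM(\pi c)$, so (3) gives $A=B_{p_c}(h_\phi)$ for every $c$. Averaging over $c$ and applying (4), we obtain

$$
N=M(\bar h_\phi),\qquad A=T\Gamma,\qquad\|N\|^2+\frac{\|A\|^2}{V-1}=1 .\tag{7}
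$$

In particular, $N$ and $A$ are unique. By (2) and the positivity of $p$ on $\mathcal S_0$,

$$
N=0\ \Longrightarrow\ \text{all }\phi_s\text{ are the same permutation}.\tag{8}
$$

Affine families are closed under composition at each $s$, and their linear parts multiply. A constant permutation with matrix $\Pi$ is affine, with linear part $\Pi\Gamma$.

For each $s\in\mathcal S_0$, the value $c(s)$ ranges over all of $[V]$ as $c$ ranges over $\mathcal O$. So (5) shows that our tight simplex equals $h_\phi$ on $[V]\times\mathcal S_0$ for an affine $\phi$. If $A=0$, then $M(\phi c)$ does not depend on $c$. By Lemma 3 neither does $\phi c$, and (II) holds. Assume from now on that $A\ne0$.

**Step 2: an idempotent.** Some permutation $\pi$, with matrix $\Pi$, has $\operatorname{tr}(A\Pi)\ne0$. Otherwise, comparing permutations that differ by a transposition would give $A_{ij}+A_{i'j'}=A_{ij'}+A_{i'j}$ for all indices. Summing over $i',j'$ would give $A=0$.

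Thus $A\Pi$ is not nilpotent. Since there are finitely many families, some power $\psi=(\phi\pi)^n$ satisfies $\psi\psi=\psi$. Denote its matrices by $N',A',T'$. By uniqueness,

$$
A'=(A\Pi)^n\ne0,\qquad A'^2=A',\qquad A'N'=0 .
$$

The matrix $T'$ agrees with $A'$ on the zero-sum hyperplane and induces the identity on the quotient by that hyperplane. Its eigenvalues are therefore $0$ and $1$, and the multiplicity of $1$ is

$$
k=\operatorname{tr}T'=1+\operatorname{rank}A'\ge2 .
$$

For a stochastic matrix, this multiplicity equals the number of closed communicating classes. Call these classes $G_1,\dots,G_k\subseteq[V]$.

Since $p(s)>0$, each $\psi_s$ maps each $G_i$ into itself. Being idempotent, it has a fixed point in each. But $\sum_sp(s)\,|\mathrm{Fix}\,\psi_s|=\operatorname{tr}T'=k$. So $\psi_s$ has exactly one fixed point $\gamma_i(s)$ in each $G_i$ and no others. Its image is $\{\gamma_1(s),\dots,\gamma_k(s)\}$, and it sends all of $G_i$ to $\gamma_i(s)$.

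**Step 3: every class is a singleton.** Suppose, say, that $|G_1|\ge2$. Fix $j,y\in G_1$ and $y'\in G_2$, and put $E=\{s:\gamma_1(s)=j\}$. Every state of $G_1$ is reached from within $G_1$, so $0<p(E)<1$. Also

$$
A'_{jy}-A'_{jy'}=T'_{jy}-T'_{jy'}=p(E).\tag{9}
$$

Take two cells $S,S'$, possibly empty, of a labelling in $\mathcal O$. Relabel so that they carry $y,y'$, and compare with the labelling in which these two labels are exchanged. Compute the difference in row $j$ of $M(\psi c)$, first directly and then from the affine formula. This gives

$$
m(E\cap S)-m(E\cap S')=p(E)\big(m(S)-m(S')\big).
$$

So $m(E\cap S)-p(E)m(S)$ is the same for all $V$ cells. Summing over the cells identifies its value:

$$
m(E\cap S)-p(E)\,m(S)=m(E)/V .\tag{10}
$$

For any $c\in\mathcal O$, apply (10) to the cell of $\psi c\in\mathcal O$ with label $j$. That cell lies inside $E$. Hence row $j$ of $M(\psi c)$ equals $m(E)/\big(V(1-p(E))\big)$, whatever $c$ is.

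Row $j$ of $A'M(c)$ is therefore constant in $c$, and averaging over relabellings shows that it is zero. Apply the second formula of (3) to the matrix that retains only row $j$ of $A'$. It shows that this row is zero, contradicting (9).

**Step 4: conclusion.** All the maps $\psi_s$ now have the same image $G$ and fix it pointwise. By (7), the rows of $N'$ outside $G$ vanish, so $T'N'=N'$. Each column of $N'$ has zero sum, so $T'N'=A'N'=0$. Thus $N'=0$.

By (8), each $\psi_s$ is a bijection, and hence so is each $\phi_s$. Then $\bar h_\phi$ is the constant vector $\mathbf 1/V$, which gives $N=0$. A second use of (8) gives (I). ∎

We can now assemble the theorem.

*Proof of Theorem 1.* Lemma 5 gives the formula for $C=C(f)$. Let $\mu$ be a limit law from Lemma 2, applied with $\tilde m$. Almost surely $h$ has type (I) or (II).

By (6), type (I) has $U=(\Sigma\Gamma/\sqrt{V-1},\,0)$, where $\Sigma$ is the matrix of $\sigma$. Type (II) has $U=(0,M(c))$. The first block of (1) therefore reads

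$$
a\,u_y=b_1+\frac C{\sqrt{V-1}}\,\mathbb E_\mu\big[\mathbf 1_{\rm (I)}\,\Gamma\Sigma^\top h(y,s)\big]\qquad\text{for all }(y,s).
$$

For $s\in\mathcal S_0$ the expectation is $\mu({\rm I})\,u_y$. Summing over $y$ gives $b_1=0$, and then $\mu({\rm I})=\theta$.

For an arbitrary $s\in\mathcal S$, the equation now says that $\mathbb E_\mu[\Sigma^\top h(y,s)\mid{\rm I}]=e_y$. Since $e_y$ is a vertex of $\Delta_V$, a simplex of type (I) is almost surely an encoding on all of $\mathcal X$. Simplices of type (II) have distance $1$ from every encoding. This holds for every subsequential limit, which proves the first statement.

The second block of (1) places all differences $g(s)-g(s')$ in the span of the values of $m$. That span has dimension at most $|\mathcal S_0|-1$. Affine independence therefore forces $\mathcal S_0=\mathcal S$, which proves the second statement.

Finally, if $g$ is constant, define $\tilde m$ with $m=0$ and $p$ uniform on $\mathcal S$. By (2) and (6), it is an optimal certificate whose tight simplices are exactly the encodings. Lemma 2 gives the result with $\theta=1$. ∎

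## B Proof of Theorem 2

We first collect three facts about the uniform measure on $\prod_t[q_t]$, where $q_t\ge2$. Write $H=\sum_SH_S$ for the orthogonal decomposition of a scalar or vector function by sets of coordinates. Its *level-one part* is $\sum_tH_{\{t\}}$, and we put $\Lambda[H]=\sum_t\mathbb E\|H_{\{t\}}\|^2$.

Let $z'$ be uniform among the points that differ from $z$ in every coordinate. The corresponding averaging operator multiplies $H_S$ by $\rho_S=\prod_{t\in S}\frac{-1}{q_t-1}$. Hence

$$
\tfrac12\mathbb E\|H(z)-H(z')\|^2=\sum_S(1-\rho_S)\,\mathbb E\|H_S\|^2 .\tag{11}
$$

All coefficients are non-negative, and that of $S=\{t\}$ is $q_t/(q_t-1)$. Put $v=1-1/V$. For $\omega:[V]^n\to[0,1]$, the left side is at most $\mathbb E\omega$, so

$$
\Lambda[\omega]\le v\,\mathbb E\omega .\tag{12}
$$

Second, a scalar level-one function $\ell$ on $[V]^n$ satisfies $\mathbb E\ell^4\le(3+V)(\mathbb E\ell^2)^2$, by expansion. Apply Hölder's inequality to the pairing of $\omega$ with its level-one part. This gives

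$$
\Lambda[\omega]=O_V\big((\mathbb E|\omega|)^{3/2}\big)\qquad\text{if }|\omega|\le1 .\tag{13}
$$

Third, we use the following theorem of Friedgut et al. (2002) for $V=2$ and Alon et al. (2004) in general. Fix $V$. Suppose that sets $E_n\subseteq[V]^n$ have measures converging to a limit in $(0,1)$, and that $\sum_{|S|\ge2}\mathbb E(\mathbf 1_{E_n})_S^2\to0$. Then $E_n$ differs in measure $o(1)$ from a set determined by one coordinate.

**The construction.** Define $\chi:[q]\to[V]$ as follows. If $q<V$, let $\chi(y)=y$. If $q>V$, let $\chi(q)=2$ and $\chi(y)=1$ otherwise. Put

$$
\xi=\frac1q\sum_ye_{\chi(y)},\qquad v_\chi=1-\|\xi\|^2,\qquad v_0=1-\frac1{\min(q,V)},\qquad c_*=\frac{q-1}{\sqrt{qv_0}},\qquad R=\frac{v_\chi}{v_0}.
$$

The background has $n$ slots. Let $\mathcal S=[n]\times[V]^n$, and let slot $t$ of $g(o,z)\in(\mathbb R^V)^n$ be $e_{z_t}$ if $t\ne o$ and $\xi$ if $t=o$. Write $f_a=(au_y,g)$.

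We compare $R$ with a smaller constant $R'$, using a zero-sum vector $\eta$:

| Case | $R$ | $R'$ | $\eta$ |
|---|---|---|---|
| $q<V$ | $1$ | $(1-1/q)/v$ | $\xi-\mathbf 1/V$ |
| $q>V$ | $(2/q)(1-1/q)/v$ | $2/q$ | $v\,u_1$ |

In both cases $R'<R$, and every $H:[V]^n\to\Delta_V$ satisfies

$$
\Lambda[H]+2\langle\mathbb EH-\xi,\eta\rangle\le vR'.\tag{14}
$$

For $q<V$, this follows from $\Lambda[H]\le1-\|\mathbb EH\|^2\le1-\|\xi\|^2-2\langle\mathbb EH-\xi,\xi\rangle$. For $q>V$, apply (12) to $1-H_1$ and to each entry $H_j$ with $j\ge2$. This gives $\Lambda[H]\le2v(1-\mathbb EH_1)$, which is (14).

We begin by storing the attribute in the ambiguous slot.

**Lemma 7.** *For $a=R\sqrt{V-1}/(nc_*)$, we have $C(f_a)\le ac_*+\sqrt{V-1}\,\big(n-\frac R{2n}\big)$.*

*Proof.* Use one simplex for each slot $t$ and each permutation $\pi$ of $[q]$. It equals $e_{z_t}$ when $o\ne t$, and $e_{\chi(\pi y)}$ when $o=t$. Its weight matrix is $\Gamma/q!$ in slot $t$, zero in the other slots, and $\alpha Y_\pi/q!$ in the attribute block, where

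$$
(Y_\pi)_{jy}=\mathbf 1[\chi(\pi y)=j]-\xi_j,\qquad\alpha=\frac{a(q-1)}{qv_\chi}.
$$

The background output is $g$ up to a constant. The matrices $Y_\pi$ average to zero, so slots $t\ne o$ contribute nothing to the attribute block.

The average over $\pi$ of row $\chi(\pi y)$ of $Y_\pi$ has entry $v_\chi$ at $y$. Its other entries are equal, and its sum is zero. It therefore equals $\frac{qv_\chi}{q-1}u_y$, and slot $o$ contributes $au_y$.

Since $\|Y_\pi\|^2=qv_\chi$, the total norm of the code is

$$
n\sqrt{V-1+(ac_*)^2/R}\le n\sqrt{V-1}+\frac{n(ac_*)^2}{2R\sqrt{V-1}} .
$$

Substituting $a$ proves the claim. ∎

The next lemma shows that the background alone gains less from its spare capacity.

**Lemma 8.** *As $n\to\infty$ with $q,V$ fixed, $C(g)\ge\sqrt{V-1}\,\big(n-\frac{R'}{2n}\big)-o(1/n)$.*

*Proof.* Give $\mathcal S$ the uniform measure. Let $X(o,z)$ have slot $u_{z_t}$ for $t\ne o$, and slot $\eta/n$ for $t=o$. Put $m=(X-\mathbb EX)/|\mathcal S|$. Direct calculation gives

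$$
\langle m,g\rangle=(n-1)v+\langle\xi,\eta\rangle/n+O(n^{-2}).\tag{15}
$$

Let $h$ maximize $\|M_m(h)\|$, and write $h^t=h(t,\cdot)$. Since $X(t,z)$ does not depend on $z_t$, we may average over $z_t$ and assume that $h^t$ does not either. Put

$$
H=\frac1n\sum_th^t,\qquad Z_t=\mathbb E[Hu_{z_t}^\top],\qquad\beta_t=\mathbb Eh^t-\mathbb EH .
$$

Block $t$ of $M_m(h)$ is $Z_t+n^{-2}\beta_t\eta^\top$, and $V\|Z_t\|^2=\mathbb E\|H_{\{t\}}\|^2$. Therefore

$$
V\|M_m(h)\|^2=\Lambda[H]+\frac{2V}{n^2}\sum_t\langle Z_t,\beta_t\eta^\top\rangle+O(n^{-3}).\tag{16}
$$

The middle term is $O(n^{-3/2})$ by Cauchy–Schwarz. Comparing $h$ with the simplex $e_{z_1}$ gives $\Lambda[H]\ge v-O(1/n)$.

We have $\mathbb E\|H\|^2\le1$ and $\|\mathbb EH\|^2\ge1/V$. Parseval's identity now shows that $\mathbb E\|H\|^2\to1$, that $\mathbb EH\to\mathbf 1/V$, and that the weight of $H$ above level one tends to zero. So $H$ is $o(1)$-close in $L^2$ to a partition whose $V$ cells satisfy the quoted theorem.

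Each cell is thus close to a set $\{z_t=j\}$. Since the cells are disjoint, they all use the same $t$ and distinct $j$. Permuting slots and vertex labels preserves $\|M_m(h)\|$, so we may assume that $\mathbb E\|H-e_{z_1}\|^2\to0$.

Write

$$
H=\Big(1-\frac1n\Big)e_{z_1}+\frac1nh^1+d,\qquad d=\frac1n\sum_{t\ne1}(h^t-e_{z_1}),\qquad\epsilon=-\mathbb E\langle d,e_{z_1}\rangle .
$$

Then $0\le\epsilon=o(1)$. Each entry of $d$ is bounded in absolute value by $-\langle d,e_{z_1}\rangle\le1$, so (13) gives $\Lambda[d]=O(\epsilon^{3/2})$. The level-one parts of $e_{z_1}$ and $h^1$ are orthogonal, and $\mathbb E\langle d,u_{z_1}\rangle=-\epsilon$. Hence

$$
\Lambda[H]=v\Big(1-\frac1n\Big)^2+\frac{\Lambda[h^1]}{n^2}-2\Big(1-\frac1n\Big)\epsilon+O\Big(\frac{\epsilon^{3/4}}n+\epsilon^{3/2}\Big).
$$

Since $Z_1\to\Gamma/V$, the term $t=1$ in (16) contributes $2n^{-2}\big(\langle\mathbb Eh^1,\eta\rangle+o(1)\big)$. By Cauchy–Schwarz, the other values of $t$ contribute $O\big(n^{-3/2}(n^{-1}+\epsilon^{3/4})\big)$.

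For any constant $K$, Young's inequality gives $K\epsilon^{3/4}/n\le\epsilon/2+O_K(n^{-4})$. Also $\epsilon^{3/2}=o(\epsilon)$. The negative term in $\epsilon$ therefore absorbs the errors that involve $\epsilon$. Applying (14) to $h^1$, we obtain

$$
V\|M_m(h)\|^2\le v\Big(1-\frac1n\Big)^2+\frac{vR'+2\langle\xi,\eta\rangle+o(1)}{n^2}.
$$

By Lemma 1 and (15),

$$
C(g)\ge\frac{\langle m,g\rangle}{\|M_m(h)\|}\ge n\sqrt{V-1}\;\frac{1+n^{-2}\big(\langle\xi,\eta\rangle/v+o(1)\big)}{1+n^{-2}\big(R'/2+\langle\xi,\eta\rangle/v+o(1)\big)} .
$$

Expanding the fraction proves the lemma. ∎

*Proof of Theorem 2.* Since $R'<R$ and $C(f_0)=C(g)$, Lemmas 7 and 8 let us fix $n$ so that $C(f_a)-C(f_0)<ac_*$ for some $a>0$. The function $a\mapsto C(f_a)$ is even and convex. Hence all its subgradients on some interval $(0,a_0)$ lie in $[0,c_*)$.

Fix $a$ in this interval, and take an optimal certificate $m=(m_1,m_2)$ for $f_a$. After a projection, the values of $m_1$ have zero coordinate sum. The number $\kappa=\langle m,(u_y,0)\rangle$ is a subgradient at $a$, so $0\le\kappa<c_*$.

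Average $m$ over simultaneous permutations of $y$ and of the attribute coordinates. It remains optimal, and $\kappa$ is unchanged. By symmetry we now have

$$
\sum_sm_1(y,s)=\frac{\kappa\,u_y}{q-1},\qquad\sum_sm_2(y,s)=0 .
$$

Let $h$ depend only on $y$, and give $y$ the uniform measure. The variance $\mathbb E\|h-\mathbb Eh\|^2$ is at most $1-1/V$. It is also at most $1-1/q$, since it equals $\frac12\mathbb E\|h(y)-h(y')\|^2$ for independent $y,y'$. Thus

$$
\|M_m(h)\|^2=\frac{\kappa^2q}{(q-1)^2}\,\mathbb E\|h-\mathbb Eh\|^2\le\frac{\kappa^2}{c_*^2}<1 .
$$

The functions of $y$ alone and the tight simplices are therefore disjoint compact sets. Lemma 2 completes the proof. ∎

## C Proof of Theorem 3

Let block $t$ of $m(z)$ be $q_tu_{z_t}/(|\mathcal X|\sqrt{q_t-1})$. Under the uniform measure, column $y$ in block $t$ of $M_m(h)$ is $(\mathbb E[h\mid z_t=y]-\mathbb Eh)/\sqrt{q_t-1}$. Hence

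$$
\|M_m(h)\|^2=\sum_t\frac{q_t}{q_t-1}\,\mathbb E\|h_{\{t\}}\|^2 .
$$

Since $q_t\ge3$, we have $\rho_S\le1/4$ whenever $|S|\ge2$. The diameter of $\Delta_V$ is $\sqrt2$, so (11) gives

$$
\|M_m(h)\|^2+\frac34\sum_{|S|\ge2}\mathbb E\|h_S\|^2\le\frac12\mathbb E\|h(z)-h(z')\|^2\le1 .
$$

Thus $m$ is a certificate, with $\langle m,f\rangle=\sum_ta_t\sqrt{q_t-1}$. One encoding per attribute achieves this cost, so $m$ is optimal.

If $h$ is tight, it is a sum of functions of single coordinates. Moreover, $h(z)$ and $h(z')$ are distinct vertices whenever $z$ and $z'$ differ in every coordinate. In particular, $h$ is one-hot.

A sum with two nonconstant terms in different coordinates takes at least three values. Each entry of $h$ therefore depends on at most one coordinate. Two nonconstant entries depending on different coordinates would both equal $1$ at some input, which is impossible. So $h=e_{\sigma(z_t)}$ for one $t$, and the distinctness condition makes $\sigma$ injective.

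For such an $h$, the map $M_m(h)^\top h$ equals $u_{z_t}/\sqrt{q_t-1}$ in block $t$ and zero elsewhere. By (1), every limit law gives mass $a_t\sqrt{q_t-1}/C(f)=\theta_t$ to the encodings of $z_t$. These sets of encodings are finite and disjoint, so the shares follow. ∎

## D Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* The loss depends only on the Gram matrix $K$ of $F$. Up to a constant it equals

$$
\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,Q_K(\cdot\mid x)\big),\qquad Q_K(x'\mid x)\propto\nu(x')e^{K(x,x')}.
$$

On symmetric matrices modulo constants, this function is strictly convex. It is also coercive. Indeed, $P>0$ implies that a bound on the loss bounds the differences within each row of $K$, and symmetry then bounds all differences.

Let $\mathcal K$ be the closure of the cone of positive semidefinite matrices plus real constant matrices. Modulo constants, the loss has a unique minimizer $K$ in $\mathcal K$. Since $r\ge|\mathcal X|$, the Gram matrices of every minimizing sequence converge to it modulo constants. The squared distances then converge to $K(x,x)+K(x',x')-2K(x,x')$, which proves (A1).

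In the first case, let $K_2$ be the minimizer for $P_2$. The gradient $D_2$ at $K_2$ is the symmetric part of $\nu_2(s)Q_{K_2}(s'\mid s)-P_2(s,s')$. Its entries sum to zero, and optimality gives $D_2\succeq0$ and $\langle D_2,K_2\rangle=0$.

Put $K=a^2\mathbf 1[y=y']+K_2(s,s')$, which lies in $\mathcal K$. The law $Q_K$ factorizes, so the gradient at $K$ is $P_1\otimes D_2$. This matrix is positive semidefinite because $P_1$ is. Its entries sum to zero, and it is orthogonal to $K$. Hence $K$ is the minimizer, and its distances satisfy (A2).

For the second case, note that $\mathcal K$ contains every matrix

$$
\zeta\mathbf 1^\top+\mathbf 1\zeta^\top=\lim_{t\to\infty}\big[(t\mathbf 1+\zeta/t)(t\mathbf 1+\zeta/t)^\top-t^2\mathbf 1\mathbf 1^\top\big].
$$

It therefore contains $K=\log\frac{P(x,x')}{\nu(x)\nu(x')}$. This matrix makes every divergence zero and has the distances required by (A2). ∎

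*Proof of Corollary 1.* For the first part, sample $\ell=\lceil\theta^{-1}\log(3/\delta)\rceil$ simplices at random. By Theorem 1, for large $L$ and with probability at least $1-\delta/2$, the argmax of one of them is a fixed permutation of $y$ on all inputs.

Consider the $\ell\,V!$ classifiers formed from a sampled simplex and a permutation of its labels, and return one that agrees with $n$ labelled examples. The probability that some classifier with error above $\varepsilon$ agrees with all of them is at most $\ell\,V!\,e^{-\varepsilon n}$. This is at most $\delta/2$ for the stated sample size.

For the second part, applying the cost formula of Theorem 1 repeatedly gives $C(f)=k\sqrt{V-1}$, so $\theta=1/k$. Condition on the training inputs, taken to be the same for every $t$. Let $\Pi$ be the orthogonal projection onto the span of their images under $f$.

The matrices $R$ and $R(2\Pi-I)$ have the same law and produce the same training data. By convexity, the learner's expected error is at least that of the best affine function of $\Pi f$.

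The vector $f$ is centred, with covariance $I/V$ on its span, which has dimension $k(V-1)$. Summed over $t$, the errors are therefore at least

$$
\mathbb E\|f-\Pi f\|^2\ge\frac{k(V-1)-n}V .
$$

Dividing by $k$ finishes the proof. ∎
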